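# Approximating VRisk under Every Position Discount

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking that serves the average intent well can fail a minority of users badly. Takehi, Diaz and Sakai measure this failure by VRisk, the mean loss of the worst-served $\beta$-fraction of intents. We ask how close to the minimum VRisk a polynomial-time ranker can come when the order of the documents matters. Throughout, loss is measured against each intent's ideal ranking, their default target. Sorting by expected gain is within a factor $1/\beta$, and their greedy re-ranker has no bounded factor.

We give a deterministic polynomial-time algorithm with factor
$$(1+o(1))\,\frac{\ln(1/\beta)}{\ln\ln(1/\beta)}\qquad(\beta\to0)$$
for **every** metric that sums gains against a non-increasing position discount. This covers DCG, nDCG, RBP, Precision@$k$ and average relevance. The factor does not depend on the discount, the list length or the number of intents. For the four listed metrics other than RBP, the leading constant 1 is optimal unless P = NP. For the cascade metric ERR, with satisfaction probabilities given in the input, no constant factor is achievable at any fixed $\beta$ unless P = NP. The algorithm's bound is asymptotic, and its lower-order terms are large.

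## 1 Introduction

A user with a rare intent gains little from a ranking that is good on average. Takehi, Diaz and Sakai [1] therefore propose to minimize VRisk, the Conditional Value at Risk (CVaR) of per-intent loss. They observe that common diversifiers are often no safer than a naive sort, and they test a greedy alternative, VRisker, on six base metrics.

Their study raises a question: *for which base metrics can an efficient ranker be provably safer than the naive sort, and by how much?*

When only the top-$k$ set matters, one can hope to round a linear program with nearly independent choices. Discounts such as those of DCG and RBP obstruct this, because promoting one document displaces others. For example, average the identity matrix with a cyclic shift. Only two permutations have this support, so any rounding that preserves the marginals moves all documents together.

We show that this obstruction costs nothing to leading order. The rounding gives each document a window of acceptable exposures. It widens some windows at random and then solves one least-squares assignment problem. Documents may land outside their windows, but every intent's loss from this displacement can be charged to the linear program and the random choices.

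Our contributions, all for the oracle target, are as follows:

- We give a $(1+o(1))\ln(1/\beta)/\ln\ln(1/\beta)$-approximation for every non-increasing discount (Theorem 1).
- We prove a matching lower bound for DCG, nDCG, Precision@$k$ and average relevance (Theorem 2).
- We obtain a $(1+o(1))\ln m/\ln\ln m$-approximation for minimax loss over $m$ intents under any such discount.
- We show that the guarantee cannot extend to ERR with unrestricted satisfaction probabilities, unless P = NP (Proposition 1).

## 2 Related Work

### 2.1 Risk and Regret over Scenarios

Loss against the oracle target is *regret* in robust optimization, with intents as scenarios. Optimizing the mean gives a factor $m$ for min-max regret [3], and scenario aggregation improves this to $\varepsilon m$ for fixed $\varepsilon>0$ [4]. Baak et al. [5] study ordered weighted averages of regrets, which include CVaR.

For choosing $k$ items, min-max regret has no constant factor unless P = NP [6]. Doerr [7] gives $O(\log m/\log\log m)$ for min-max *cost*. We know of no published logarithmic factor for regret under general position discounts.

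### 2.2 Rounding and Hardness

Makarychev and Sviridenko [8] obtain Poisson-type guarantees for convex costs when an independent or negatively associated rounding is available. Our main new step, Lemma 2, handles rankings without such a rounding.

Several other ingredients are borrowed:

- the doubly stochastic relaxation of exposure [9];
- aggregation of rankings by matching [10];
- grouping fractional mass into bins [11];
- splitting costs at a threshold, as in [12];
- pessimistic estimators [13].

The proof of Theorem 2 adapts Feige's partition systems [14]. Barman, Fawzi and Fermé [15] and Paccagnan and Gairing [16] used them for closely related Poisson lower bounds.

## 3 Problem Formulation

### 3.1 Preliminaries

Fix a query with $n$ documents and an explicit distribution over intents. We write $\mathbb E_c$ for the average over intents. Document $d$ has gain $v_c(d)\ge0$ for intent $c$.

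A *position discount* is a sequence $w_1\ge\dots\ge w_n\ge0$. A cutoff $k$ is expressed by $w_j=0$ for $j>k$. We identify a ranking with its *exposures* $y$, where $y_d=w_j$ if $d$ has rank $j$. The loss against the oracle target is
$$\ell_c(y)=\max_{y'}\sum_d v_c(d)\,y'_d-\sum_d v_c(d)\,y_d .$$

Average relevance and Precision@$k$ have constant $w_j$ up to rank $k$. DCG has $w_j=1/\log_2(1+j)$, and RBP has geometric $w_j$. For nDCG, the normalizer is absorbed into $v_c$.

We assume rational inputs. Each loss is a nonnegative combination of the gaps $w_j-w_{j+1}$. Irrational gaps and normalizers can therefore be rounded with an arbitrarily small relative change in every loss.

Following [1, 2], for $\beta\in(0,1]$ let
$$\mathrm{CVaR}_\beta(Z)=\min_{z}\Big\{z+\tfrac1\beta\,\mathbb E(Z-z)_+\Big\},\qquad \mathrm{VRisk}(y)=\mathrm{CVaR}_\beta(\ell_c(y)).$$
Let OPT be the minimum VRisk. CVaR is monotone, subadditive and positively homogeneous, and the minimum over $z$ is attained at a quantile of $Z$. For $Z\ge0$,
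$$\mathbb EZ\le \mathrm{CVaR}_\beta(Z)\le \mathbb EZ/\beta.\tag{1}$$

Arbitrary targets admit no finite factor unless P = NP. In the reduction of [1, Proposition 2], VRisk is zero exactly when a set cover exists.

### 3.2 Existing Rankers Can Be Far from Optimal

*Naive* sorts by $\mathbb E_c v_c(d)$. It minimizes mean loss, so by (1) it is within $1/\beta$ of OPT.

VRisker has no bounded factor. Table 1 uses average relevance, $k=2$, two equally likely intents, $\beta\le1/2$ and a small $s>0$.

**Table 1. Relevance values in a bad instance for VRisker.**

| | $d_1,d_2$ | $d_3,d_4$ |
|---|---|---|
| $c_1$ | $3$ | $3+s$ |
| $c_2$ | $1$ | $0$ |

VRisker first takes $d_3$ (or its copy) and ends with VRisk $1/2$. The list $(d_1,d_2)$ has VRisk $s$. The guarantees stated in [1] concern a different quantity, the drop in risk from the empty list, and we do not use them.

### 3.3 Loss Splits over Documents

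For a set $A$ of documents and a number $\theta$, define the hinges
$$g_d^{A,\theta}(y)=\begin{cases}(\theta-y)_+&d\in A,\\ (y-\theta)_+&d\notin A.\end{cases}$$
Sort the gains of intent $c$ as $v_{(1)}\ge\dots\ge v_{(n)}$, and let $A_a$ be its first $a$ documents. Put
$$f_{cd}=\sum_{a=1}^{n-1}\big(v_{(a)}-v_{(a+1)}\big)\,g_d^{A_a,w_a}.$$

**Lemma 1.** *For every ranking, $\ell_c(y)=\sum_d f_{cd}(y_d)$.* Proof in Appendix A.1.

This is the reduced-cost form of the assignment problem. Each $f_{cd}$ is nonnegative and convex, and all documents of an intent share the same hinge points.

## 4 Optimization of VRisk

Let $\Lambda=\ln(1/\beta)$. We return Naive if $\beta>1/16$ or if its mean loss is zero. Otherwise the discounts are not all equal, and we set
$$\varepsilon=\frac1{\max\{20,\lceil\ln\Lambda\rceil\}},\qquad \eta=\varepsilon^2,\qquad \lambda=\varepsilon^3 .$$

**Relaxation.** A doubly stochastic matrix $X$ gives each document a random exposure $Y_d$, namely $w_j$ with $j$ drawn from row $d$. For $\zeta>0$ define
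$$P_c=\sum_d\mathbb E f_{cd}(Y_d),\qquad O_c=\sum_d\mathbb E\big(f_{cd}(Y_d)-\zeta\big)_+ .$$
The linear program $\mathrm{LP}(\zeta)$ asks for an $X$ with
$$\mathbb E_c(P_c-\zeta)_+\le\beta\zeta,\qquad \mathbb E_c\,O_c\le\beta\zeta.\tag{2}$$

**Quantiles.** Let $u_d$ be the largest value with $\Pr(Y_d\ge u_d)\ge\eta$. Let $l_d$ be the smallest value with $\Pr(Y_d\le l_d)\ge\eta$. Then $l_d\le u_d$, and both $\Pr(Y_d>u_d)$ and $\Pr(Y_d<l_d)$ are below $\eta$.

**Draws.** Let $\gamma$ be the smallest positive gap between discounts. The *scales* are the numbers $r=(\gamma/4)(1+\varepsilon)^i\le w_1-w_n$ with $i=0,1,\dots$. For each scale $r$, do the following.

1. Partition the real line into half-open *cells* of length $\lambda\varepsilon r$. Put document $d$ in the cell containing $u_d$, with weight $\Pr(Y_d\ge u_d+r)<\eta$.
2. Within each cell, greedily form disjoint *bins* of total weight in $[\eta,2\eta)$. The leftover weight in the cell is below $\eta$.
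3. From each bin, independently draw one document with probability proportional to its weight.

Let $U_d=u_d+r$ for the largest scale $r$ at which $d$ is drawn, and $U_d=u_d$ if it is never drawn. Define $L_d\le l_d$ by independent mirror-image draws, using $l_d$ and the weights $\Pr(Y_d\le l_d-r)$.

**Windows.** The window of $d$ extends only a $\lambda$-fraction of the way to these points:
$$\mathrm{lo}_d=(1-\lambda)l_d+\lambda L_d,\qquad \mathrm{hi}_d=(1-\lambda)u_d+\lambda U_d .$$

> **Algorithm 1 (WindowRank)**
> 1. Starting from the mean loss of Naive, multiply $\zeta$ by $1+\varepsilon$ until $\mathrm{LP}(\zeta)$ has a solution $X$.
> 2. Form the bins. Fix their draws by conditional expectations (Appendix A.4).
> 3. Find a ranking $y$ minimizing $\sum_d\operatorname{dist}(y_d,[\mathrm{lo}_d,\mathrm{hi}_d])^2$, by minimum-cost matching.
> 4. Return the better of $y$ and Naive.

### 4.1 Approximation Guarantee

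The first lemma is deterministic and holds for all hinges at once.

**Lemma 2 (Rounding).** *Fix any outcome of the draws, and let $y$ be the ranking of line 3. For every set $A$ and every $\theta\in\{w_1,\dots,w_n\}$,*
$$\sum_d g_d^{A,\theta}(y_d)\le(1+30\varepsilon)\,Q+15\varepsilon^{-6}P,$$
*where*
$$Q=\sum_{d\notin A}(U_d-\theta)_++\sum_{d\in A}(\theta-L_d)_+,\qquad P=\sum_d\mathbb E\,g_d^{A,\theta}(Y_d).$$
Proof in Appendix A.2.

The coefficient of $Q$ tends to 1, and this produces the sharp leading constant. The large coefficient multiplies only the fractional loss, which the linear program controls.

**Lemma 3 (Independent charges).** *Let $K=2\varepsilon^{-3}$. For each intent $c$ and bin $i$ there is a charge $Z_{ci}\ge0$, depending only on the draw in bin $i$, such that*
$$\ell_c(y)\le(1+30\varepsilon)\sum_iZ_{ci}+16\varepsilon^{-6}P_c,$$
$$\sum_i\mathbb EZ_{ci}\le KP_c,\qquad \sum_i\mathbb E(Z_{ci}-\zeta)_+\le KO_c .$$
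Proof in Appendix A.3.

**Theorem 1 (Every discount).** *With the oracle target, WindowRank runs in deterministic polynomial time and returns a ranking with $\mathrm{VRisk}\le\alpha(\beta)\,\mathrm{OPT}$. The position discount and $\beta$ are part of the input. The factor $\alpha(\beta)\le1/\beta$ depends on $\beta$ alone, and*
$$\alpha(\beta)=(1+o(1))\frac{\ln(1/\beta)}{\ln\ln(1/\beta)}\qquad(\beta\to0).$$
Proof in Appendix A.4.

### 4.2 The Leading Constant Is Optimal

Let $\rho(\beta)$ be the $\mathrm{CVaR}_\beta$ of a Poisson variable with mean 1.

**Theorem 2 (Hardness).** *Fix $\beta\in(0,1)$ and $\delta>0$. Let the base metric be DCG, nDCG, Precision@$k$ or average relevance, with the oracle target and with $k$ part of the input. Approximating OPT within $\rho(\beta)-\delta$ is NP-hard, even with binary relevance and equally likely intents.* Proof in Appendix A.5.

We have $\rho(\beta)\ge j$ whenever $1/(e\,j!)\ge\beta$. Stirling's formula then gives $\rho(\beta)\ge(1-o(1))\Lambda/\ln\Lambda$, which matches Theorem 1.

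## 5 Consequences and Q&As

**Q: Is Naive ever the best efficient ranker?**

**A:** Yes, in the worst case, when $\beta\ge1-1/e$. There $\rho(\beta)=1/\beta$, so for the metrics of Theorem 2 no better constant is possible unless P = NP. At the default $\beta=0.1$ of [1], the lower bound is $30/e-8\approx3.04$.

**Q: What about minimax loss?**

**A:** Give $m$ intents equal probability and set $\beta=1/m$. VRisk is then the largest loss. Theorem 1 gives the factor $(1+o(1))\ln m/\ln\ln m$ for min-max regret under every position discount. This includes the selection problem of [6].

**Q: Does the guarantee extend to ERR?**

**A:** No, unless P = NP. Recall that $\mathrm{ERR}=\sum_{j\le k}\frac{s_j}{j}\prod_{i<j}(1-s_i)$, where $s_j$ is the probability that the document at rank $j$ satisfies the intent.

**Proposition 1.** *Fix $\beta\in(0,1]$. For ERR with the oracle target, with $k$ and the satisfaction probabilities part of the input, approximating OPT within any constant factor is NP-hard.* Proof in Appendix A.6.

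## 6 Limitations

The results are worst-case statements, and we report no experiments. The bound of Theorem 1 contains an additive $O(\varepsilon^{-6})$, so it improves on $1/\beta$ only for very small $\beta$. For $\beta<1-1/e$ we do not determine the exact best factor. Theorem 2 does not cover RBP, and Proposition 1 uses satisfaction probabilities that tend to 1.

## 7 Conclusion

With the oracle target, VRisk can be approximated within $(1+o(1))\ln(1/\beta)/\ln\ln(1/\beta)$ under every position discount. For DCG and nDCG this is optimal to leading order unless P = NP. Ordering the list is thus asymptotically no harder than choosing its documents. It remains open whether $\rho(\beta)$ is the exact threshold for DCG at each fixed $\beta$.

## A Proofs

### A.1 Proof of Lemma 1: Splitting the Loss

We have $v_c=v_{(n)}+\sum_a(v_{(a)}-v_{(a+1)})\mathbf 1_{A_a}$. The constant term does not affect the loss. The sets $A_a$ are nested, so one ranking is ideal for all of them. It therefore suffices to treat $v_c=\mathbf 1_A$ with $|A|=a$. With $\theta=w_a$, the loss is
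$$\sum_{j\le a}(w_j-\theta)-\sum_{d\in A}(y_d-\theta)=\sum_d(y_d-\theta)_+-\sum_{d\in A}(y_d-\theta)=\sum_dg_d^{A,\theta}(y_d).\qquad\square$$

### A.2 Proof of Lemma 2: Rounding

Translate all exposures so that $\theta=0$. The argument does not use the alignment of the cells. Let $B$ be the complement of $A$, and write
$$\ell^+=\sum_{B}(y_d)_+,\quad \ell^-=\sum_A(-y_d)_+,\quad Q^+=\sum_B(U_d)_+,\quad Q^-=\sum_A(-L_d)_+ .$$
For $x>0$ define
$$a(x)=|\{d\in A:\min(y_d,L_d)<-x\}|,\qquad b(x)=|\{d\in B:U_d>x\}|,$$
$$\mu(x)=\sum_B\Pr(Y_d>x)+\sum_A\Pr(Y_d<-x).$$
Over $(0,\infty)$ we have $\int a\le\ell^-+Q^-$, $\int b=Q^+$ and $\int\mu=P$.

We will show that, for every $t>0$,
$$|\{d\in B:y_d>t\}|\le(1+4\eta)\,b((1-6\varepsilon)t)+2a(t/\varepsilon)+4\eta\,a(\varepsilon t)+\frac5\eta\,\mu(\varepsilon^4t).\tag{3}$$
The left side is constant on $(0,\gamma)$ and vanishes for $t\ge w_1-w_n$. The right side is non-increasing. So we may assume $\gamma/2\le t<w_1-w_n$.

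**Step 1: unpaid documents.** Put
$$\xi=\lambda\varepsilon t=\varepsilon^4t,\qquad s=\lambda(1-4\varepsilon)t,\qquad \mu=\mu(\xi).$$
Call $d$ *regular* if $d\in B$ and $u_d\le\xi$, or if $d\in A$ and $l_d\ge-\xi$. Every irregular document contributes at least $\eta$ to $\mu$, so there are at most $\mu/\eta$ of them.

A regular $d\in B$ has $\mathrm{lo}_d\le\xi$, and
$$U_d\le(1-6\varepsilon)t\quad\Longrightarrow\quad \mathrm{hi}_d\le\xi+\lambda(1-6\varepsilon)t=s-\xi.\tag{4}$$
Let $F$ be the set of regular $d\in B$ with $y_d>t$ and $U_d\le(1-6\varepsilon)t$. Then
$$|\{d\in B:y_d>t\}|\le\mu/\eta+b((1-6\varepsilon)t)+|F|.\tag{5}$$
If $F$ is empty, (3) follows. Assume it is not.

**Step 2: enough documents have high windows.** Define
$$T=\{d:y_d>t\},\qquad H=\{d:u_d>t\},\qquad J=\{d\notin H:\mathrm{hi}_d\ge s\}.$$
Since $X$ is doubly stochastic, $|T|=\sum_d\Pr(Y_d>t)$. We bound this sum.

Let $r$ be the largest scale that is at most $(1-\varepsilon)t$. Then $r\ge(1-2\varepsilon)t$. The *zone* is the union of the cells of scale $r$ that meet $[-\xi,\lambda t]$. It lies in $[-2\xi,2\lambda t]$, and its number of cells is at most
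$$\frac{1+\varepsilon}{\varepsilon(1-2\varepsilon)}+2\le\frac2\varepsilon .$$
There are three cases.

- *$u_d$ is above the zone.* Either $d\in H$, or $d\in J$ and $\Pr(Y_d>t)<\eta$.
- *$u_d$ is in the zone.* Here $u_d+r\le t$, so $\Pr(Y_d>t)$ is at most the weight of $d$. The leftover weights total at most $2\eta/\varepsilon=2\varepsilon$. Each bin has weight below $2\eta$. Its drawn document has $\mathrm{hi}_d\ge-2\xi+\lambda r\ge s$, and so lies in $J$. Distinct bins give distinct documents.
- *$u_d$ is below the zone.* These documents contribute at most $\mu$ in total. This is immediate for $d\in B$. For $d\in A$, we have $\Pr(Y_d>t)<\eta\le\Pr(Y_d\le u_d)\le\Pr(Y_d<-\xi)$.

Hence $|T|\le|H|+2\eta|J|+2\varepsilon+\mu$.

By (4), $F$ is disjoint from $H\cup J$, so $|T|\ge|F|+|H\cap T|+|J\cap T|$. Also $2\varepsilon\le|F|/2$. Combining these bounds gives
$$|F|\le2|H\setminus T|+4\eta|J\setminus T|+2\mu.\tag{6}$$

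**Step 3: why a high window is left unused.** Fix $e\in F$. Let $d\in A$ be a regular document in $(H\cup J)\setminus T$, and put $\Delta=\max\{0,-y_d,-L_d\}$. We claim that $\Delta>\varepsilon t$, and that $\Delta>t/\varepsilon$ if $d\in H$.

We have $y_d\le t<y_e$ and $\mathrm{hi}_d\ge s\ge\mathrm{hi}_e+\xi$. The derivative of $\frac12\operatorname{dist}(x,[\mathrm{lo},\mathrm{hi}])^2$ is $(x-\mathrm{hi})_+-(\mathrm{lo}-x)_+$. Swapping $d$ and $e$ cannot improve the optimal assignment, so
$$G:=\int_{y_d}^{y_e}\!\big[(x-\mathrm{hi}_e)_+-(x-\mathrm{hi}_d)_+\big]dx\ \le\ \int_{y_d}^{y_e}\!\big[(\mathrm{lo}_e-x)_+-(\mathrm{lo}_d-x)_+\big]dx .$$
The left integrand is nonnegative, and it is positive near $y_e$. Thus $G>0$. The right side is at most $(\mathrm{lo}_e-y_d)_+(\mathrm{lo}_e-\mathrm{lo}_d)_+$. It follows that $y_d<\mathrm{lo}_e\le\mathrm{hi}_e$.

Using $\mathrm{lo}_e\le\xi$ and $\mathrm{lo}_d\ge-\xi-\lambda\Delta$, we get
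$$G\le(\xi+\Delta)(2\xi+\lambda\Delta)\le\lambda(2\varepsilon t+\Delta)^2.\tag{7}$$

On $[s,t]$ the left integrand is at least $\xi$, so $G\ge\lambda\varepsilon t^2/2$. Since $\varepsilon\le1/20$, (7) gives $(2\varepsilon t+\Delta)^2\ge10\varepsilon^2t^2$. Hence $\Delta>\varepsilon t$.

If $d\in H$, then $\mathrm{hi}_d>t$, and so $G\ge(t-\mathrm{hi}_e)^2/2\ge t^2/4$. Now (7) gives $(2\varepsilon t+\Delta)^2\ge5t^2/\varepsilon^2$. Hence $\Delta>t/\varepsilon$, which proves the claim.

**Step 4: summation.** Irregular documents contribute at most $2\mu/\eta$ to the right side of (6). A regular document of $B$ is not in $H$. If it is in $J$, then by (4) it is counted by $b((1-6\varepsilon)t)$. Step 3 covers the regular documents of $A$. Therefore
$$|F|\le2a(t/\varepsilon)+4\eta\big[a(\varepsilon t)+b((1-6\varepsilon)t)\big]+4\mu/\eta .$$
Together with (5), this proves (3).

Integrating (3) over $t>0$ gives
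$$\ell^+\le\frac{1+4\varepsilon^2}{1-6\varepsilon}\,Q^++6\varepsilon(\ell^-+Q^-)+5\varepsilon^{-6}P .$$
Negating the exposures and exchanging $A$ with $B$ gives the mirror inequality for $\ell^-$. Adding the two, and using $\varepsilon\le1/20$,
$$(1-6\varepsilon)(\ell^++\ell^-)\le(1+15\varepsilon)Q+10\varepsilon^{-6}P .$$
Division by $1-6\varepsilon\ge0.7$ proves the lemma. $\square$

### A.3 Proof of Lemma 3: Independent Charges

Write $f_{cd}=f^\uparrow_{cd}+f^\downarrow_{cd}$, collecting the increasing and the decreasing hinges. Both parts are convex and nonnegative. Summing Lemma 2 over the hinges of $c$ and applying Lemma 1 gives
$$\ell_c(y)\le(1+30\varepsilon)\sum_d\big[f^\uparrow_{cd}(U_d)+f^\downarrow_{cd}(L_d)\big]+15\varepsilon^{-6}P_c .$$

If an upward bin $i$ of scale $r$ draws $d$, set $Z_{ci}=f^\uparrow_{cd}(u_d+r)-f^\uparrow_{cd}(u_d)$. Define the charges of downward bins symmetrically.

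By the choice of quantiles, $f^\uparrow_{cd}(u_d)\le\mathbb Ef^\uparrow_{cd}(Y_d)/\eta$, and likewise for $f^\downarrow_{cd}(l_d)$. The sum over $d$ above is therefore at most $P_c/\eta+\sum_iZ_{ci}$. This gives the first claim.

For the other two claims, let $\psi(x)$ be $x$ or $(x-\zeta)_+$. In both cases $\psi$ is non-decreasing, and $\psi(\kappa x)\le\kappa\psi(x)$ for $\kappa\in[0,1]$. On the event $Y_d\ge u_d+r$, convexity gives
$$\psi\big(f^\uparrow_{cd}(u_d+r)-f^\uparrow_{cd}(u_d)\big)\le\frac r{Y_d-u_d}\,\psi\big(f_{cd}(Y_d)\big).$$

Document $d$ is drawn upward at scale $r$ with probability at most $\Pr(Y_d\ge u_d+r)/\eta$. The scales $r\le Y_d-u_d$ sum to at most $2(Y_d-u_d)/\varepsilon$. So the upward draws of $d$ contribute at most
$$\frac2{\varepsilon\eta}\,\mathbb E\big[\mathbf 1\{Y_d>u_d\}\,\psi(f_{cd}(Y_d))\big]$$
to $\sum_i\mathbb E\psi(Z_{ci})$. The downward draws give the same bound on the disjoint event $Y_d<l_d$. Summing over $d$ finishes the proof. $\square$

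### A.4 Proof of Theorem 1: Every Discount

**Step 1: the relaxation.** Let $y^*$ be optimal and let $\zeta\ge\mathrm{OPT}$. The minimum defining $\mathrm{VRisk}(y^*)$ is attained at some $z\in[0,\mathrm{OPT}]$. Hence $\mathbb E_c(\ell_c(y^*)-\zeta)_+\le\beta\zeta$.

For the permutation matrix of $y^*$, Lemma 1 gives $P_c=\ell_c(y^*)$ and $O_c\le(\ell_c(y^*)-\zeta)_+$. So $\mathrm{LP}(\zeta)$ is feasible.

By (1), line 1 starts at a value in $[\beta\,\mathrm{OPT},\mathrm{OPT}]$. It stops after $O(\Lambda/\varepsilon)$ trials with $\zeta\le(1+\varepsilon)\mathrm{OPT}$. By (2), $\mathrm{CVaR}_\beta(P_c)\le2\zeta$.

**Step 2: an estimator.** Let $\Gamma=\max\{3,\lceil\Lambda/\ln^4\Lambda\rceil\}$, and let $\tau$ be the least integer with $\beta\Gamma^\tau\ge3^{K\Gamma}$. Define
$$z_{ci}=\frac{\min(Z_{ci},\zeta)}{\max(P_c,\zeta)}\in[0,1],\qquad W_c=\sum_i(Z_{ci}-\zeta z_{ci})\ge0 .$$
Lemma 3 gives $\sum_i\mathbb Ez_{ci}\le K$. Moreover,
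$$Z_{ci}-\zeta z_{ci}\le(Z_{ci}-\zeta)_++\Big(1-\frac\zeta{\max(P_c,\zeta)}\Big)Z_{ci},$$
so $\mathbb EW_c\le KO_c+K(P_c-\zeta)_+$.

We have $x_+\le\Gamma^x$ for real $x$, and $\Gamma^z\le1+(\Gamma-1)z$ for $z\in[0,1]$. Therefore
$$\mathbb E_c\Big(\sum_iZ_{ci}-\tau\zeta\Big)_+\le\Psi:=\mathbb E_c\Big[\zeta\,\Gamma^{-\tau}\prod_i\big(1+(\Gamma-1)z_{ci}\big)+W_c\Big].$$
Independence of the bins and (2) give
$$\mathbb E\Psi\le\zeta\,\Gamma^{-\tau}e^{K\Gamma}+2K\beta\zeta\le(2K+1)\beta\zeta .$$

**Step 3: derandomization.** For each intent, the expression inside $\Psi$ consists of a product and a sum over bins. Its conditional expectations can thus be computed exactly in rational arithmetic. Line 2 fixes the draws one at a time without increasing the conditional expectation of $\Psi$. For the resulting draws,
$$\mathrm{CVaR}_\beta\Big(\sum_iZ_{ci}\Big)\le\tau\zeta+\Psi/\beta\le(\tau+2K+1)\zeta .$$

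There are $O(\varepsilon^{-1}\log(4w_1/\gamma))$ scales and at most $2n$ bins per scale. Both $\Gamma$ and $\tau$ are polynomially bounded in the input length. The whole algorithm therefore runs in polynomial time.

**Step 4: the factor.** Lemma 3 and subadditivity of CVaR give
$$\mathrm{VRisk}(y)\le(1+\varepsilon)\Big[(1+30\varepsilon)(\tau+2K+1)+32\varepsilon^{-6}\Big]\mathrm{OPT}.$$
As $\beta\to0$, we have $\varepsilon\to0$, $K\Gamma=o(\Lambda)$, $\ln\Gamma\sim\ln\Lambda$ and $\varepsilon^{-6}=o(\Lambda/\ln\Lambda)$. Hence $\tau\sim\Lambda/\ln\Lambda$, and the factor is $(1+o(1))\Lambda/\ln\Lambda$. Line 4 also ensures the bound $1/\beta$. $\square$

### A.5 Proof of Theorem 2: Hardness

We use the hardness of bi-regular Label Cover, which follows from the PCP theorem and parallel repetition [14, 17]. An instance is a bi-regular bipartite graph $(\mathcal U,\mathcal V,\mathcal E)$ with maps $\pi_e:\Sigma\to\Sigma'$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$.

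For every $\nu>0$ there are constant-size alphabets for which it is NP-hard to distinguish two cases: all edges can be satisfied, or at most a $\nu$-fraction can. We may assume that $|\Sigma|\ge2$. By taking disjoint copies, we may also assume that $|\mathcal U|$ is as large as needed.

**Step 1: construction.** Fix an integer $h$. The documents are the triples $(i,u,a)\in[h]\times\mathcal U\times\Sigma$, and $k=h|\mathcal U|$. An intent consists of:

- a uniform vertex $v\in\mathcal V$;
- independent uniform edges $e_i=(u_i,v)$ at $v$, for $i\in[h]$;
- a uniform function $\varphi:\Sigma'\to[h]$.

There are polynomially many intents, all equally likely.

The documents $(i,u_i,a)$ with $\varphi(\pi_{e_i}(a))=i$ have relevance 0, and all others have relevance 1. At least $k$ documents are relevant to each intent. The loss is thus the total discount of the irrelevant documents in the list. All intents have the same nDCG normalizer.

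**Step 2: completeness.** Given a labeling that satisfies all edges, list every $(i,u,\mathrm{label}(u))$. Each intent sees exactly one irrelevant document, the one with $i=\varphi(\mathrm{label}(v))$ and $u=u_i$. By bi-regularity, its rank is uniform on $[k]$. Hence
$$\mathrm{OPT}\le w_k+\frac1{\beta k}\sum_{j\le k}(w_j-w_k)=(1+o(1))\,w_k\qquad(k\to\infty)$$
for both the flat and the DCG discount.

**Step 3: soundness.** Suppose at most a $\nu$-fraction of edges can be satisfied. Take any top-$k$ list $S$, and let $I$ count its irrelevant documents for a random intent. The loss is at least $w_kI$.

Put $S_i=\{a:(i,u_i,a)\in S\}$ and $N=\sum_i|S_i|$. Then $\mathbb EN=h$ and $\mathbb EI=1$. Say that a *clash* occurs if two of the sets $\pi_{e_i}(S_i)$ intersect.

Fix $M>0$ and $i\ne j$, and consider the following random labeling. Label each $u$ by a uniform $a$ with $(i,u,a)\in S$. Label each $v$ by choosing a uniform edge $e=(u,v)$ and projecting a uniform $a$ with $(j,u,a)\in S$. Use arbitrary labels when these sets are empty.

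In expectation, this satisfies at least a fraction $\Pr(i,j\text{ clash},\ N\le hM)/(hM)^2$ of the edges. Markov's inequality and a union bound then give
$$\Pr(\text{clash})\le\chi:=1/M+h^4M^2\nu .$$

Condition on edges with no clash. Then $I=\sum_lm_l\,\omega_l$, where the $\omega_l$ are independent Bernoulli$(1/h)$ variables and the $m_l$ are positive integers with sum $N$. By Jensen's inequality, replacing $m_l\omega_l$ by a sum of $m_l$ independent copies cannot decrease the mean of a concave function. So for every integer $t\ge0$, the conditional mean of $\min(I,t)$ is at most
$$C_t(N):=\mathbb E\min(\mathrm{Bin}(N,1/h),t).$$

The increments $C_t(N+1)-C_t(N)=\Pr(\mathrm{Bin}(N,1/h)<t)/h$ are non-increasing, so $C_t$ is concave. Thus $\mathbb E\min(I,t)\le C_t(h)+t\chi$. Since $\mathbb EI=1$, this says
$$\mathbb E(I-t)_+\ge\mathbb E(\mathrm{Bin}(h,1/h)-t)_+-t\chi .$$

For a nonnegative integer variable of mean 1, the minimum defining CVaR is attained at an integer $t\in[0,1/\beta]$. Consequently
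$$\mathrm{CVaR}_\beta(I)\ge\mathrm{CVaR}_\beta(\mathrm{Bin}(h,1/h))-\chi/\beta^2 .$$
For the same reason, the first term on the right tends to $\rho(\beta)$ as $h\to\infty$.

Choose $h$ large, then $M$ large, then $\nu$ small, and finally $|\mathcal U|$ large. The gap between the two cases then exceeds $\rho(\beta)-\delta$. $\square$

### A.6 Proof of Proposition 1: ERR

Take a Vertex Cover instance with $m\ge1$ edges and budget $b\ge1$, where $b$ is at most the number of vertices. The edges are equally likely intents.

Fix an integer $N\ge2$. Each vertex is a document, with satisfaction probability $1-1/N$ for its incident edges and 0 otherwise. Add $N$ filler documents with probability $1-1/N$ for every intent. Set $k=N+b$.

ERR is a nonnegative combination of the probabilities of being satisfied by each rank. Putting all fillers first, followed by the list's first $b$ vertex documents, lowers none of these probabilities. We may therefore assume that the fillers come first.

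Let $\kappa=N^{-N}/(N+1)$. For each intent, the ideal contribution of the last $b$ ranks lies in $[\kappa/2,\kappa]$. An edge covered by the list receives at least
$$\kappa\Big(1-\frac1N\Big)\frac{N+1}{N+b}\ge\kappa\Big(1-\frac bN\Big)$$
from these ranks. An uncovered edge receives nothing from them.

If a vertex cover of size $b$ exists, then $\mathrm{OPT}\le\kappa b/N$. Otherwise (1) gives $\mathrm{OPT}\ge\kappa/(2m)$. Taking $N>2Cmb$ gives a gap larger than any prescribed constant $C$, with an instance of polynomial size. $\square$
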